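# On Coarse Auxiliary Information in Causal Inference with Model-Based Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky, Yanagimoto and Zohar show that a policy effect on group-level coefficients can be estimated from $G$ small groups if each group's population design moments are known. We ask how far this requirement can be weakened when the moments are published only as totals over regions of $m\ge2$ groups. We work with independent groups of fixed size, a randomized binary policy, a binary regressor and outcome, and strict overlap. An estimator without tuning parameters has error $O(G^{-1/m})$, and no larger exponent is attainable at every level of overlap, even with constant effects. Totals over pairs therefore always preserve the root-$G$ rate, while totals over triples need not. For fixed overlap and regions that grow more slowly than every power of $G$, we find the logarithm of the minimax error with its sharp constant. When $G^{1/(k+1)}\ll m\ll G^{1/k}$, the regional totals are worth exactly $k$ extra draws of the regressor per group, as measured by the limiting minimax error for the average effect.

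## 1 Introduction

Many policy evaluations take as their outcome a coefficient estimated inside each of many groups, such as a municipality's child penalty. Arkhangelsky, Yanagimoto and Zohar (2024, henceforth AYZ) show why this is difficult when the policy also moves the distribution of the regressors. Pooled regressions then weight groups endogenously. A two-step estimator avoids those weights, but it must drop the small groups in which the coefficient cannot be computed, and the policy affects which groups those are.

The remedy in Section 4.3 of AYZ is auxiliary information. If the population design matrix of every group is known, then consistency is restored at any group size. This remedy is needed for narrowly defined groups, and those are the groups for which outside statistics are hardest to find. A statistical office is more likely to publish one figure for a region containing $m$ of them. How large can $m$ be before the remedy stops working?

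We answer this question in AYZ's leading example, with a binary outcome. There are $G$ independent groups of a fixed size, a randomized binary policy, and a binary regressor whose probability lies in $[\eta,1-\eta]$. We obtain three sets of results.

First, we construct an estimator whose error is at most $30\eta^{-1}G^{-1/m}$ for every $m\ge2$, even with one unit per group. AYZ's requirement can thus be relaxed from single groups to pairs with no loss in rate. The same rate holds for least squares models with bounded moment functions, design matrices bounded away from singularity, and at least as many units as coefficients. We then show that the exponent $1/m$ cannot be raised for all $\eta$. In particular, when $\eta$ is small, no estimator is uniformly root-$G$ consistent with triples.

Second, we quantify the role of overlap. For fixed $m$ and $\eta\le1/4$, the best exponent is of order $1/m+\sqrt\eta/\log m$. For fixed $\eta$, when $m\to\infty$ and $\log m=o(\log G)$, the minimax error is
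$$
\rho^{(1+o(1))\,\log G/\log(m\min\{m,\log G\})},
\qquad
\rho:=\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt{1-\eta}+\sqrt\eta}.
$$
These results hold both with and without constant policy effects.

Third, we consider regions of polynomial size, with fixed overlap and unrestricted effect heterogeneity. If $G^{1/(k+1)}\ll m\ll G^{1/k}$, the minimax error converges to a positive limit. That limit is half the largest width of the identified set in a different experiment, which has no regional totals but has $k$ more draws of the regressor in each group.

Our analysis is closest to the literature on nonparametric estimation from sums. Linton and Whang (2002) recover densities and regressions from family totals by taking roots of a characteristic function; see also Meister (2007), Delaigle and Zhou (2015), and Belomestny, Morozova and Panov (2024, Section 4). We borrow the idea of taking roots. The rates in that literature depend on the decay of the characteristic function. We use the Laplace transform, and our upper bounds require no density and no condition on the characteristic function. We also let $m$ grow with the sample. For square-loss learning from averages of binary labels, aggregation costs essentially a factor $m$ in sample size (Busa-Fekete et al., 2025). In our problem it changes the exponent.

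Our proofs draw on several other ideas. Pairing polynomial approximation with moment matching is standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). Lee and Weidner (2021) use polynomials in the propensity score to bound treatment effects with few units per cell, without auxiliary totals. Our lower bound for large regions adapts the score projection argument behind Stam's (1959) inequality; Bobkov (2024) studies the higher-order information measure that we use.

Section 2 sets out the framework. Section 3 treats regions of fixed size, Section 4 treats growing regions, and Section 5 concludes. Appendix A contains the proofs.

## 2 Framework

### 2.1 Motivating Example: Regional Fertility Rates

Let $E_{g,i}\in\{0,1\}$ indicate that person $i$ in group $g$ has a first child, and let $Y_{g,i}\in\{0,1\}$ indicate that she leaves employment. Write $F_g$ for the distribution of this pair. The group's fertility rate and child penalty are
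$$
\pi_g=\mathbb P_{F_g}[E=1],\qquad
\tau_g=\mathbb E_{F_g}[Y\mid E=1]-\mathbb E_{F_g}[Y\mid E=0].
$$
A childcare policy $W_g$ may change both.

The design matrix of the regression of $Y$ on $(1,E)$ is affine in $\pi_g$. AYZ's remedy therefore amounts to knowing each $\pi_g$ and weighting by inverse probabilities. We suppose instead that only the average of $\pi_g$ over each region is known. Using that average in place of $\pi_g$ is generally inconsistent, because fertility and outcomes can be correlated across the groups of a region.

### 2.2 Formal Setup

The $G=Rm$ groups are divided into $R$ known regions of $m\ge2$ groups each. Every group has $n\ge1$ sampled units, and $n$ is fixed throughout. As in AYZ, group $g$ has potential distributions $F_g(0)$ and $F_g(1)$, and $F_g=F_g(W_g)$.

**Assumption 2.1.** (a) The pairs $(F_g(0),F_g(1))$ are i.i.d. with law $P$. The policies $W_g$ are i.i.d. Bernoulli$(1/2)$ and independent of these pairs. Given all of these, units are drawn independently from their group's $F_g$. (b) For a known $\eta\in(0,1/2)$, both potential fertility rates lie in $[\eta,1-\eta]$.

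The researcher observes the group records and the regional totals,
$$
O_g=\big(W_g,(E_{g,i},Y_{g,i})_{i\le n}\big),\qquad S_r=\sum_{g\in r}\pi_g .
$$
The target is $\beta(P)=\mathbb E[\tau_g(1)-\tau_g(0)]$, the probability limit of AYZ's oracle coefficient. Let $\mathcal P$ be the set of laws allowed by Assumption 2.1, and define
$$
\mathcal R=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E_P\big|\hat\beta-\beta(P)\big|.
$$
Let $\mathcal P^c\subset\mathcal P$ impose the constant effect $\tau_g(1)-\tau_g(0)=\beta(P)$, as in AYZ's Assumption 3.1. Write $\mathcal R^c\le\mathcal R$ for the minimax error over $\mathcal P^c$.

**Remark 2.1 (Independence within regions).** Like AYZ's Assumption 3.1, part (a) makes all groups independent, including those in the same region. Our upper bounds rely on this. The lower bounds hold in any larger model.

## 3 Regions of Fixed Size

### 3.1 Restoring Consistency with Regional Totals

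Define
$$
U^1_g=\frac{2W_g-1}{n}\sum_iE_{g,i}Y_{g,i},\qquad
U^0_g=\frac{2W_g-1}{n}\sum_i(1-E_{g,i})Y_{g,i}.
$$
Iterated expectations give
$$
\beta=2\,\mathbb E\!\left[\frac{U^1_g}{\pi_g}\right]-2\,\mathbb E\!\left[\frac{U^0_g}{1-\pi_g}\right].\tag{1}
$$
Each expectation has the form $\mathbb E[U/X]$, where $U_g\in[-1,1]$ is observed and $X_g\ge\eta$ is known only through its regional total $T_r$.

We have $\mathbb E[U/X]=\int_0^\infty A(t)\,dt$, where $A(t)=\mathbb E[Ue^{-tX}]$. Let $L(t)=\mathbb E[e^{-tX}]$, and let $\bar U_r$ be the mean of $U_g$ in region $r$. Independence gives
$$
\mathbb E[e^{-tT_r}]=L(t)^m,\qquad \mathbb E[\bar U_re^{-tT_r}]=A(t)L(t)^{m-1}.
$$
This suggests the estimator
$$
\hat A(t)=\frac{R^{-1}\sum_r\bar U_re^{-tT_r}}{\big(R^{-1}\sum_re^{-tT_r}\big)^{1-1/m}}.\tag{2}
$$
Let $\hat\beta$ replace each expectation in (1) by the corresponding $\int_0^\infty\hat A(t)\,dt$. It involves no truncation and does not use $\eta$.

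**Proposition 1 (Upper Bound).** *Under Assumption 2.1, for all $n\ge1$, $m\ge2$ and $G$,*
$$
\mathbb E|\hat\beta-\beta|\le30\,\eta^{-1}G^{-1/m}.
$$

The construction extends to several regressors. In AYZ's notation, $\theta_g=H_{2,g}^{-1}H_{1,g}\in\mathbb R^q$, where $H_{j,g}=\mathbb E_{F_g}[h_j(D_{g,i})]$ and the units $D_{g,i}$ are i.i.d. from $F_g$.

**Proposition 2 (Least Squares Moments).** *Suppose that $(W_g,F_g)$ is i.i.d., that $n\ge q$, and that all entries of $h_1$, $h_2$ and $W_g$ lie in $[-1,1]$. Suppose that $H_{2,g}$ is symmetric with smallest eigenvalue at least $\eta>0$, and that its regional totals are known. Then each entry of $\mathbb E[\theta_g(1,W_g^\top)]$ can be estimated with mean absolute error at most $8\,q!\,\eta^{-q}G^{-1/m}$.*

These are the only moments of $\theta_g$ on which the population oracle coefficient depends.

### 3.2 Why Pairs Are the Limit

For $m\ge3$ the rate in Proposition 1 is slower than root-$G$. Without a restriction on overlap, no other estimator has a better exponent.

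**Proposition 3 (Lower Bound).** *There are constants $c,C,\eta_0>0$, depending only on $n$, such that for all $\eta\le\eta_0$, $m\ge2$ and $G$,*
$$
\mathcal R^c\ge c\,G^{-1/m-C/\log(1/\eta)}.
$$

Choosing $\eta$ so that $C/\log(1/\eta)\le1/15$ gives the following.

**Corollary 1 (Pairs and Triples).** *Fix $n$ and a sufficiently small $\eta>0$. If $m=2$, then $\mathcal R=O(G^{-1/2})$. If $m\ge3$, then $\mathcal R^c\ge cG^{-2/5}$.*

**Intuition.** Let a fraction $\xi$ of the groups have fertility rates between $\eta$ and $2\eta$. These groups receive large inverse probability weights, so their exact rates matter. A single neighbor with an ordinary, smoothly distributed rate masks such small differences in the regional total. Only regions made up entirely of low-fertility groups remain informative. When $\xi$ is below $G^{-1/m}$, the sample is unlikely to contain one.

Stronger overlap does help, and the next result gives the order of the gain.

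**Proposition 4 (The Role of Overlap).** *Let $\zeta=1/m+\sqrt\eta/\log m$. There are constants $c,C>0$, depending only on $n$, such that for every fixed $m\ge2$ and $\eta\le1/4$, and all sufficiently large $G$,*
$$
G^{-C\zeta}\le\mathcal R^c\le\mathcal R\le G^{-c\zeta}.
$$

## 4 Growing Regions

We now fix $n$ and $\eta$, and let $m$ vary as $G\to\infty$.

### 4.1 The Sharp Exponent

**Proposition 5 (Subpolynomial Regions).** *Suppose $m\to\infty$ and $\log m/\log G\to0$. Let*
$$
\Lambda=\frac{\log G}{\log\big(m\min\{m,\log G\}\big)}.
$$
*Then $\mathcal R=\rho^{(1+o(1))\Lambda}$ and $\mathcal R^c=\rho^{(1+o(1))\Lambda}$.*

The constant $\rho$ is the geometric rate at which polynomials approximate $1/x$ on $[\eta,1-\eta]$. One can read $\Lambda$ as the polynomial degree that the regional totals support. It equals $\log G/(2\log m)$ when $m\le\log G$, and $\log G/(\log m+\log\log G)$ otherwise. The upper bound is attained by integrating (2) against an explicit step function.

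### 4.2 The Value of a Regional Total

For larger regions we use a benchmark experiment. Remove the totals, and suppose that each group reports $k$ extra independent draws of $E$, without outcomes. The polynomials $\pi^j(1-\pi)^{k-j}$, $0\le j\le k$, span those of degree at most $k$. Knowing the distribution of the benchmark data is therefore equivalent to knowing
$$
M_k(P)=\Big(\mathbb E_P\big[\mathbf 1\{O_g=o\}\,\pi_g^{\,j}\big]\Big)_{o,\ 0\le j\le k}.
$$
Half the largest width of the identified set in that experiment is
$$
r_k=\tfrac12\sup\big\{|\beta(P_1)-\beta(P_0)|:\ P_0,P_1\in\mathcal P,\ M_k(P_0)=M_k(P_1)\big\}.
$$

**Proposition 6 (Polynomial Regions).** *Fix an integer $k\ge1$. If $m^k/G\to0$ and $m^{k+1}/G\to\infty$, then $\mathcal R\to r_k$. Moreover, there are constants $c,C>0$, depending only on $n$ and $\eta$, such that*
$$
c(k+1)^{-2}\rho^k\le r_k\le C\rho^k\qquad\text{for all }k\ge0.
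$$

The limiting error is thus a step function of $\log m/\log G$. Regions of size $G^{0.51}$ and regions of size $G^{0.99}$ are both worth one extra draw per group. Regions of size $G^{0.49}$ are worth two.

**Corollary 2 (Consistency).** *For fixed $n$ and $\eta$, $\mathcal R\to0$ if and only if $\log m/\log G\to0$. The same is true of $\mathcal R^c$.*

## 5 Conclusion

In AYZ's leading example, with independent groups and strict overlap, auxiliary information need not be available group by group. Totals over pairs always preserve the root-$G$ rate, and pairs are the largest regions with this property. Larger regions permit uniformly consistent estimation exactly when their size is subpolynomial in $G$.

Two questions remain open. For fixed $m\ge3$ and fixed $\eta\le1/4$, our bounds do not determine the exact exponent. We have also not studied shocks shared by the groups of a region.

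# Supplementary Appendix

## A Proofs

We use three facts about polynomials. The first two are classical (Rivlin, 1990). Let $I=[a,b]\subset(0,\infty)$, let $\rho_I=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, and let $\|\cdot\|$ be the supremum norm on $I$. Let $\varphi$ be any polynomial of degree at most $d$.

**(F1) Chebyshev.** We have $|\varphi(0)|\le\rho_I^{-d}\|\varphi\|$. The degree-$d$ Chebyshev polynomial of $I$, normalized to equal $1$ at $0$, has norm at most $2\rho_I^d$. For $d\ge1$, its zeros lie in $I$ and have product $((b-a)/4)^d(\rho_I^d+\rho_I^{-d})\ge(b/4)^d$.

**(F2) V. Markov.** For every $j\ge0$, $\|\varphi^{(j)}\|\le\big(2d^2/(b-a)\big)^j\|\varphi\|/j!$.

**(F3) Reproducing kernel.** There is a polynomial $K_d$ of degree at most $d$ with
$$
\int_I\varphi K_d=\varphi(0),\qquad \|K_d\|\le(d+1)^2\rho_I^{-d}/(b-a).
$$
Take $K_d(x)=\sum_{j\le d}e_j(0)e_j(x)$, where $e_j$ are the orthonormal Legendre polynomials of $I$. The bound follows from $\|e_j\|^2=(2j+1)/(b-a)$ and (F1).

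For two laws $P_0,P_1$, let $\mathcal V=\sup|\mathbb E_1\Phi-\mathbb E_0\Phi|$, where the supremum is over functions of the observed data with $|\Phi|\le1$. It is enough to consider $\Phi$ that are smooth in the totals. By Le Cam's two-point bound, every estimator has mean absolute error at least
$$
|\beta(P_1)-\beta(P_0)|\,(2-\mathcal V)/4\tag{A.1}
$$
under one of the two laws.

For a joint density $p(o,x)$ of $(O_g,\pi_g)$, write
$$
\mathcal I_\ell(p)=\sum_o\int\frac{(\partial_x^\ell p)^2}{p}\,dx.
$$
This functional is convex in $p$. Let $\nu_\ell$ be the probability density on $[a,b]$ proportional to $((x-a)(b-x))^{2\ell}$, and let $\delta(x)=\min\{x-a,b-x\}$. Unless stated otherwise, $[a,b]=[\eta,1-\eta]$. Constants $c$ and $C$ may change from line to line. Lemmas 1–4 are proved in Section A.5.

### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** By Lemma 1, $\mathbb E\int_0^\infty|\hat A-A|\,dt\le7.5\,\eta^{-1}G^{-1/m}$. Equation (1) has two such terms, each multiplied by $2$. ∎

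**Proposition 2.** Fix a coordinate $j$, and let $V_g$ be either $1$ or an entry of $W_g$. Form the $q\times q$ matrix whose $i$th column is the $i$th column of $h_2(D_{g,i})$ for $i\ne j$, and whose $j$th column is $h_1(D_{g,j})$. Let $U_g$ be its determinant times $V_g/q!$, so that $|U_g|\le1$.

The columns are independent given $(F_g,W_g)$. Multilinearity and Cramer's rule therefore give
$$
\mathbb E[\theta_{g,j}V_g]=q!\,\mathbb E[U_g/\det H_{2,g}].
$$
For positive definite $H$, the Gaussian integral gives
$$
\frac1{\det H}=c_q\iint_{\mathbb R^q\times\mathbb R^q}e^{-x^\top Hx-y^\top Hy}\,dx\,dy,
$$
where $c_q$ depends only on $q$.

For each $(x,y)$, the variable $X_g=x^\top H_{2,g}x+y^\top H_{2,g}y$ has known regional totals and is at least $\eta(|x|^2+|y|^2)$. Estimate $\mathbb E[U_ge^{-X_g}]$ by (2) with $t=1$, and integrate against $q!\,c_q\,dx\,dy$. By Lemma 1, the error is at most $7.5\,q!\,G^{-1/m}/\det(\eta I_q)$. ∎

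### A.2 Proof of Proposition 3

Constants in this proof depend only on $n$. Let $\eta\le1/16$, $\xi\in(0,1)$ and $J\ge1$.

**The two laws.** Let $\mu$ put mass $\xi$ uniformly on $[\eta,2\eta]$, and call such groups low. Let it put mass $1-\xi$ on $[1/4,3/4]$, according to that interval's density $\nu_J$, and call such groups high.

On $[\eta,2\eta]$ set $f=\eta K_{n+J}/\xi$, using the kernel of that interval, and set $f=0$ elsewhere. That interval has $\rho_I^{-1}<6$. By (F3),
$$
\int f\,d\mu=1,\qquad \int x^jf\,d\mu=0\quad(1\le j\le n+J),\qquad \sup|f|\le C^J/\xi .
$$
Apply Lemma 2 with $\varepsilon=\xi C^{-J}$. This gives $P_0,P_1\in\mathcal P^c$ whose effects differ by $c\,\xi C^{-J}$.

The signed measure $\Delta=Q_1-Q_0$ is supported on low groups and has total absolute mass at most $\xi$. For every $o$, it annihilates polynomials in $x$ of degree at most $J$. Under both laws a group is high with probability $1-\xi$, and it then has the same density $p_H$. By Cauchy–Schwarz and Lemma 3,
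$$
\sum_o\int|\partial_x^Jp_H|\,dx\le(CJ)^J.\tag{A.2}
$$

**Their distance.** Change the groups from $Q_0$ to $Q_1$ one at a time. This writes $\mathbb E_1\Phi-\mathbb E_0\Phi$ as a sum of $G$ terms. In term $g$, group $g$ is integrated against $\Delta$, and every other group against $Q_0$ or $Q_1$. Condition on which of the other $m-1$ groups in its region are high.

The event that none is high contributes at most $\xi\cdot\xi^{m-1}$ in absolute value.

Otherwise, integrate $\Phi$ over one high group, holding all remaining groups fixed. The fertility rates enter $\Phi$ only through their totals. By (A.2), the result has a $J$th derivative in $\pi_g$ bounded by $(CJ)^J$. Its Taylor polynomial of degree $J-1$ at $\eta$ is annihilated by $\Delta$. On $[\eta,2\eta]$, the remainder is at most $\eta^J(CJ)^J/J!\le(C_1\eta)^J$. Hence
$$
\mathcal V\le G\big(\xi^m+(C_1\eta)^J\big).
$$

Let $\eta_0=\min\{1/16,C_1^{-2}\}$, so that $C_1\eta\le\sqrt\eta$ for $\eta\le\eta_0$. Choose
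$$
\xi=(2G)^{-1/m},\qquad J=\left\lceil\frac{2\log(2G)}{\log(1/\eta)}\right\rceil .
$$
Then $\mathcal V\le1$. By (A.1), $\mathcal R^c\ge c\,\xi C^{-J}$, which is the stated bound. ∎

### A.3 Proofs of Propositions 4 and 5

Both propositions follow from two finite-sample bounds.

**Upper bound.** We claim that for every integer $J\ge1$, with $C_0=32^2e$,
$$
\mathcal R\le\frac8\eta\,\rho^J+\frac{20}\eta\,\big(C_0\,m\min\{m,J\}\big)^{J/2}\sqrt{m/G}.\tag{A.3}
$$

Let $h=(m\min\{m,J\})^{-1/2}\le1$ and $z(x)=1-e^{-hx}$. Concavity gives $z(b)/z(a)\le b/a$, so the interval $I=[z(a),z(b)]$ has $\rho_I\le\rho$. Let $\varphi$ be its normalized Chebyshev polynomial of degree $J$, and write $\varphi(1-y)=\sum_{j=0}^Jc_jy^j$. Then $\sum_jc_j=1$.

Let $z_i$ be the zeros of $\varphi$, so that $\varphi(1-y)=\prod_i(y-1+z_i)/z_i$. Since $z(b)\ge h/4$, (F1) gives
$$
\sum_j|c_j|\le2^J\Big/\prod_iz_i\le(32/h)^J.
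$$
Estimate $\mathbb E[U/X]$ by $\sum_jc_j\int_0^{jh}\hat A(t)\,dt$. The identity
$$
\sum_jc_j\int_0^{jh}e^{-tx}\,dt=\frac{1-\varphi(z(x))}{x}
$$
shows that, with $A$ in place of $\hat A$, the error is at most $2\rho^J/\eta$.

It remains to bound the function $\chi$ of Lemma 1. As $0\le X\le1$, we have $L(2t)/L(t)^2\le e^t$. The second derivative of $\log L$ is the variance of $X$ under a tilted law, so also $L(2t)/L(t)^2\le e^{t^2}$. Use the first bound if $J\ge m$ and the second if $J<m$. In either case $\chi(t)\le e^J$ on $[0,Jh]$.

Since $\int_0^\infty L\le1/\eta$, Lemma 1 bounds the sampling error by $5\eta^{-1}(32/h)^Je^{J/2}R^{-1/2}$. Equation (1) now gives (A.3).

**Lower bound.** In this step, constants depend only on $n$ and on a positive lower bound for $1-2\eta$. Let $\ell\ge1$ and $1\le k\le m-1$ be integers, and let $J=k\ell$. We claim that
$$
\eta^{-4n}\,G\,(C/k)^{2J}\le\binom{m-1}{k}
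\quad\Longrightarrow\quad
\mathcal R^c\ge\Big(\frac{\eta}{Ck}\Big)^{4\ell}\rho^J.\tag{A.4}
$$

Regard $\nu_\ell$ as a polynomial. Its normalizing constant is at least $1$, so its value at zero satisfies $\nu_\ell(0)\ge(\eta/2)^{2\ell}$. Put $f=K_{n+J+4\ell}/\nu_\ell(0)$. By (F3),
$$
\int f\nu_\ell=1,\qquad \int x^jf\nu_\ell=0\quad(1\le j\le n+J),\qquad
\|f\|\le C^\ell J^2\eta^{-2\ell}\rho^{-J}.
$$
The last bound uses $\rho^{-1}\le2/(1-2\eta)$.

The degree of $f$ is at most $(n+5)k\ell$. For $j\le\ell$, (F2) and $\ell^j/j!\le e^\ell$ give $\|f^{(j)}\|\le\ell^j(Ck^2)^\ell\|f\|$. Also $J^2\le(4k^2)^\ell$. For $C$ large, the number $\varepsilon=(\eta/(Ck))^{4\ell}\rho^J$ therefore satisfies
$$
\varepsilon\|f^{(j)}\|\le\ell^j/2\qquad(0\le j\le\ell).
$$

Apply Lemma 2 with $\mu=\nu_\ell$ and these $f$ and $\varepsilon$. By Lemma 3, both resulting densities have $\mathcal I_\ell\le(C\ell)^{2\ell}$. They satisfy the other conditions of Lemma 4 with $B=4(4/\eta)^n$. Using $J!\ge(k\ell/e)^J$ and $k+1\le2^J$, that lemma gives
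$$
\mathcal V^2\le\eta^{-4n}\,G\,(C/k)^{2J}\Big/\binom{m-1}k .
$$
Now (A.1) proves (A.4), after enlarging $C$.

**Proposition 4.** For $\eta\le1/4$, the constants above depend only on $n$, and $\log(1/\rho)$ lies between two absolute multiples of $\sqrt\eta$.

Take $J=\lfloor\log G/(2\log(C_0m^2))\rfloor$ in (A.3). This gives $\mathcal R=O(G^{-c\sqrt\eta/\log m}+G^{-1/4})$. Taking the better of this bound and Proposition 1 proves the upper bound.

For the lower bound, choose $m_0$ so that $(m-1)/C\ge\sqrt m$ for $m>m_0$, with $C$ as in (A.4).

If $m\le m_0$, apply Lemma 2 with $f\equiv1$ and $\varepsilon=1/(2\sqrt G)$. The $\chi^2$ divergence between $Q_1^{\otimes G}$ and $Q_0^{\otimes G}$ is at most $(1+\varepsilon^2)^G-1<1$, so $\mathcal V\le1$. Hence $\mathcal R^c\ge cG^{-1/2}$. This suffices because $\zeta\ge1/m_0$.

If $m>m_0$, we may assume $\eta\ge m^{-2}$. Indeed, raising $\eta$ to $m^{-2}$ shrinks the model and changes $\zeta$ by at most a constant factor. Take $k=m-1$ and the least $\ell$ with $m^J\ge\eta^{-4n}G$. Then $J=(1+o(1))\log G/\log m$, and (A.4) gives
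$$
-\log\mathcal R^c\le J\Big(\log\frac1\rho+\frac{4\log(Ck/\eta)}k\Big)\le C\zeta\log G
$$
for all large $G$. ∎

**Proposition 5.** For large $G$ we have $\log G/(2\log m)\le\Lambda\le\log G/\log m$. Thus $\Lambda\to\infty$ and $\Lambda=o(\log G)$. If $J=(\vartheta+o(1))\Lambda$ for a fixed $\vartheta>0$, then
$$
\log\big(m\min\{m,J\}\big)=\log\big(m\min\{m,\log G\}\big)+O(\log\log m).
$$
Consequently, for any constant $c>0$,
$$
\big(c\,m\min\{m,J\}\big)^J=G^{\vartheta+o(1)}.\tag{A.5}
$$

For $\vartheta<1$, take $J=\lfloor\vartheta\Lambda\rfloor$ in (A.3). Since $m=G^{o(1)}$, the second term is $G^{(\vartheta-1)/2+o(1)}$. This is negligible relative to $\rho^J=G^{-o(1)}$. Hence $\mathcal R\le\rho^{(\vartheta+o(1))\Lambda}$.

For $\vartheta>1$, take $\ell=\lceil\vartheta\Lambda/(m-1)\rceil$ and $k=\lceil\vartheta\Lambda/\ell\rceil\le m-1$. There are two cases.

- If $\ell=1$, then $J=k<m$ and $\binom{m-1}k\ge(m/(2J))^J$.
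- If $\ell\ge2$, then $J\ge m$ and $k\ge m/4$.

In both cases
$$
(k/C)^{2J}\binom{m-1}k\ge\big(c\,m\min\{m,J\}\big)^J.
$$
Moreover $k\ge\min\{\vartheta\Lambda,m/4\}\to\infty$ and $\vartheta\Lambda\le J\le\vartheta\Lambda+J/k$. So $J=(\vartheta+o(1))\Lambda$, and by (A.5) the hypothesis of (A.4) eventually holds.

The factor $(\eta/(Ck))^{4J/k}$ in (A.4) is $e^{-o(J)}$. Hence $\mathcal R^c\ge\rho^{(\vartheta+o(1))\Lambda}$. Let $\vartheta\to1$ in both bounds. ∎

### A.4 Proofs of Proposition 6 and Corollary 2

**Upper bound.** Fix $o$ and let $U_g=\mathbf 1\{O_g=o\}$. The joint cumulants of the regional totals of $(U_g,\pi_g)$ are $m$ times those of $(U_g,\pi_g)$. Estimate the latter by the sample cumulants of the totals, divided by $m$.

The means have error $O_p(G^{-1/2})$. A cumulant of order $i\ge2$ is shift invariant and homogeneous of degree $i$. The centered totals divided by $\sqrt m$ have every moment bounded, uniformly in $m$ and $P$. For $2\le i\le k+1$, the error is therefore
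$$
O_p\big(m^{i/2-1}R^{-1/2}\big)=O_p\big(\sqrt{m^{i-1}/G}\big)=o_p(1),
$$
uniformly in $P$. The entries of $M_k(P)$ are polynomials in these cumulants. We thus obtain an estimator $\hat M$ and numbers $\epsilon_G\to0$ such that $|\hat M-M_k(P)|\le\epsilon_G$ with probability tending to one, uniformly in $P$.

Report the midpoint of the range of $\beta$ over $\{P\in\mathcal P:|M_k(P)-\hat M|\le\epsilon_G\}$, or zero if this set is empty. On the event above, the error is at most
$$
\tfrac12\sup\big\{|\beta(P_1)-\beta(P_0)|:\ |M_k(P_1)-M_k(P_0)|\le2\epsilon_G\big\}.
$$
This tends to $r_k$, because $\mathcal P$ is weakly compact and $M_k$ and $\beta$ are continuous. Since $|\beta|\le2$, we conclude that $\limsup\mathcal R\le r_k$.

**Lower bound.** Take any $P_0,P_1\in\mathcal P$ with $M_k(P_0)=M_k(P_1)$, and fix $\epsilon\in(0,1)$. We first smooth both laws.

Independently for each group, draw $Z\sim\nu_1$. Also draw an independent $\lambda$, equal to $1$ with probability $\epsilon$ and to $\epsilon$ otherwise. Let $F_Z$ be the distribution under which $E$ is Bernoulli$(Z)$ and $Y$ is an independent fair coin. Replace each potential distribution $F(w)$ by $(1-\lambda)F(w)+\lambda F_Z$, and call the resulting laws $P_i^\epsilon\in\mathcal P$.

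Under overlap, $\tau$ is a Lipschitz function of $F$, so $|\beta(P_i^\epsilon)-\beta(P_i)|=O(\epsilon)$. The benchmark data under $P_i^\epsilon$ can be generated from those under $P_i$: replace each unit, with probability $\lambda$, by a draw from $F_Z$. This rule does not depend on $i$, so $M_k(P_0^\epsilon)=M_k(P_1^\epsilon)$. The marginal moments of order $k+1$ agree as well, because $\mathbb E[\pi_g^{k+1}]=\mathbb E[E_{g,1}\pi_g^k]$.

We next check the density conditions of Lemma 4, with constants that may depend on $\epsilon$. Condition on $W$, on $\lambda$ and on the original $F$, whose fertility rate is $\pi$. The joint density of the unit records and the new rate $x$ is
$$
\lambda^{-1}\nu_1(z)\,l_o(z),\qquad z=\big(x-(1-\lambda)\pi\big)/\lambda .
$$
Here $l_o$ is a product of $n$ affine functions with slopes at most $1$ in absolute value, each taking values in $[\epsilon\eta/2,1]$ on $[a,b]$.

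This density is continuously differentiable on $\mathbb R$. Its derivative and its $\mathcal I_1$ are uniformly bounded, since $\int(\nu_1')^2/\nu_1<\infty$. Concavity of $\delta$ gives $\delta(x)\ge\lambda\delta(z)$, and $\nu_1$ is comparable to $\delta^2$. The density is therefore at most $C\nu_1(x)$. When $\lambda=1$, it is at least $c\nu_1(x)$.

After averaging over the conditioning variables, the density $p_i$ of $(O_g,\pi_g)$ under $P_i^\epsilon$ is continuously differentiable, with $c\nu_1\le p_i\le C\nu_1$ and $\mathcal I_1(p_i)\le C$. Apply Lemma 4 with $\ell=1$ and with $k+1$ in place of $k$. It gives $\mathcal V^2=O(G/m^{k+1})\to0$. By (A.1),
$$
\liminf\mathcal R\ge\tfrac12\big|\beta(P_1^\epsilon)-\beta(P_0^\epsilon)\big|.
$$
Let $\epsilon\to0$ and take the supremum over $P_0,P_1$. This gives $\liminf\mathcal R\ge r_k$.

**The size of $r_k$.** Let $\varphi$ be the normalized Chebyshev polynomial of degree $k+1$ on $[a,b]$. Then $(1-\varphi(x))/x$ is a polynomial of degree $k$ within $2\rho^{k+1}/\eta$ of $1/x$. By (1), $\beta$ is within $8\rho^{k+1}/\eta$ of a function of $M_k$. This proves the upper bound on $r_k$.

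For the lower bound, apply Lemma 2 with $\mu$ uniform on $[a,b]$, $f=(b-a)K_{n+k}$ and $\varepsilon=(n+k+1)^{-2}\rho^{n+k}$. ∎

**Corollary 2.** Suppose $\log m/\log G\to0$. Every subsequence has a further subsequence on which $m$ is bounded or tends to infinity. Proposition 1 or Proposition 5 then gives $\mathcal R\to0$.

Otherwise $m\ge G^\epsilon$ along a subsequence, for some $\epsilon>0$. Apply (A.4) with $\ell=1$ and a fixed $k>1/\epsilon$. It shows that $\mathcal R^c$ stays bounded away from zero along that subsequence. ∎

### A.5 Technical lemmas

**Lemma 1.** *Let $(U_g,X_g)$ be i.i.d., with $|U_g|\le1$ and $X_g\ge a\ge0$. Put $\chi(t)=(L(2t)/L(t)^2)^m$. For $m\ge2$ and $t\ge0$,*
$$
\mathbb E|\hat A(t)-A(t)|\le5L(t)\min\big\{1,\sqrt{\chi(t)/R}\big\}\le7.5\,e^{-at}G^{-1/m}.
$$

*Proof.* Suppress the argument $t$. Let $Z_r=e^{-tT_r}/L^m$, so that $\mathbb EZ_r=1$ and $\mathbb EZ_r^2=\chi$. Let $\bar Z$ be their average, and put
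$$
u=A/L,\qquad \hat u=\sum_r\bar U_rZ_r\Big/\sum_rZ_r.
$$
Both $u$ and $\hat u$ lie in $[-1,1]$, and $\hat A=L\hat u\bar Z^{1/m}$. Since $|v^{1/m}-1|\le|v-1|$ for $v\ge0$,
$$
\frac{|\hat A-A|}{L}\le|\bar Z-1|+|\hat u-u|
\le3|\bar Z-1|+\Big|\frac1R\sum_r(\bar U_r-u)Z_r\Big|.
$$
The variables $(\bar U_r-u)Z_r$ are independent, with mean zero and second moment at most $4\chi$. The right side therefore has expectation at most $5\sqrt{\chi/R}$. Jensen's inequality gives $\mathbb E|\hat A|\le L$, so also $\mathbb E|\hat A-A|\le2L$. This proves the first inequality.

For $m\ge2$ we have $\min\{1,\sqrt v\}\le v^{1/m}$. The second inequality then follows from
$$
L\chi^{1/m}=L(2t)/L(t)\le e^{-at},\qquad R^{-1/m}=m^{1/m}G^{-1/m}\le1.5\,G^{-1/m}.\quad∎
$$

The next lemma places a perturbation inside the constant-effect model. Let $N=N(o)$ be the number of units with $E=1$ in the record $o$.

**Lemma 2.** *There is a constant $c_n>0$ with the following property. Let $\mu$ be a law on $[\eta,1-\eta]$, let $f$ be bounded with $\int f\,d\mu=1$, and let $0<\varepsilon\le1/\sup|f|$. Then there are $P_0,P_1\in\mathcal P^c$, with effects $0$ and $c_n\varepsilon$, under which $(O_g,\pi_g)$ has laws*
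$$
Q_0(o,dx)=\gamma_o\,x^N(1-x)^{n-N}\mu(dx),\qquad Q_1(o,dx)=\big(1+\psi_of(x)\big)Q_0(o,dx).
$$
*Here $\gamma_o\in[4^{-n}/2,1]$ does not depend on $\mu$, and $|\psi_o|\le\varepsilon$. If also $\int x^jf\,d\mu=0$ for $1\le j\le n+J$, then $M_J(P_0)=M_J(P_1)$.*

*Proof.* Let $\alpha$ be uniform on $[1/4,1/2]$. Under policy $w$, let
$$
\mathbb P[Y=1\mid E=0]=\tfrac12,\qquad \mathbb P[Y=1\mid E=1]=\alpha+\beta w.
$$
The effect is then constant and equal to $\beta$. Under $P_0$, take $\beta=0$, and draw $\pi(0)$ and $\pi(1)$ from $\mu$ independently of $\alpha$.

Let $y$ be the number of units in $o$ with $E=Y=1$, and put $\varphi_o(v)=v^y(1-v)^{N-y}$. Then $Q_0$ has the stated form, with $\gamma_o=2^{-1-(n-N)}\,\mathbb E\varphi_o(\alpha)$.

Under $P_1$, take $\beta=c_n\varepsilon$ with $c_n\le1/4$; note that $\varepsilon\le1$. Let $s$ be the polynomial of degree at most $n$ satisfying
$$
\mathbb E[s(\alpha)\varphi(\alpha)]=\mathbb E[\varphi(\alpha)-\varphi(\alpha-\beta)]
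$$
for all polynomials $\varphi$ of degree at most $n$. The right side is a linear functional of norm $O(\beta)$ on a fixed finite-dimensional space. Hence $|s|\le\varepsilon/2$ on $[1/4,1/2]$ if $c_n$ is small. Taking $\varphi\equiv1$ gives $\mathbb Es(\alpha)=0$.

Give $(\alpha,\pi(1))$ the density $1+s(\alpha)(f(x)-1)$ relative to the product of the uniform law and $\mu$. This density is nonnegative and preserves both marginals. Draw $\pi(0)\sim\mu$ independently. The control arm is then distributed as under $P_0$.

In the treated arm, apply the definition of $s$ to $\varphi_o(\cdot+\beta)$ to get
$$
\mathbb E[\varphi_o(\alpha+\beta)\mid\pi(1)=x]
=\mathbb E\varphi_o(\alpha)+f(x)\,\mathbb E[\varphi_o(\alpha+\beta)-\varphi_o(\alpha)].
$$
So $Q_1$ has the stated form, with $\psi_o=0$ for control records and
$$
\psi_o=\frac{\mathbb E\varphi_o(\alpha+\beta)}{\mathbb E\varphi_o(\alpha)}-1
$$
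for treated records. This is at most $\varepsilon$ in absolute value if $c_n$ is small.

If $N=0$, then $\psi_o=0$. If $N\ge1$ and $j\le J$, the polynomial $x^{N+j}(1-x)^{n-N}$ has no constant term and has degree at most $n+J$. It is therefore annihilated by $f\,d\mu$, which proves the last claim. ∎

**Lemma 3.** *Let $[a,b]\subset(0,1)$, and let $p_0(o,x)=\gamma_ox^N(1-x)^{n-N}\nu_\ell(x)$. Let $p=p_0v$, where each $v(o,\cdot)$ is a polynomial satisfying $v\ge1/2$ and $|\partial_x^jv|\le\frac32\ell^j$ on $[a,b]$ for $0\le j\le\ell$. Then $p$, extended by zero, is $\ell$ times continuously differentiable, and $\mathcal I_\ell(p)\le(C\ell)^{2\ell}$. The constant depends only on $n$ and a positive lower bound for $b-a$.*

*Proof.* The function $p$ vanishes to order $2\ell$ at $a$ and $b$, which gives the smoothness.

Up to a constant, $p_0$ is a product of $4\ell+n$ linear factors. Each has slope $\pm1$ and is at least $\delta(x)$. Hence $|\partial^jp_0|\le((4\ell+n)/\delta)^jp_0$. Since $\delta\le1$, Leibniz's rule gives
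$$
|\partial^\ell p|\le\tfrac32\big((5\ell+n)/\delta\big)^\ell p_0 .
$$
Using $p\ge p_0/2$ and $\sum_op_0=\nu_\ell$, we obtain $\mathcal I_\ell(p)\le\frac92(5\ell+n)^{2\ell}\int\nu_\ell\,\delta^{-2\ell}$.

Since $(x-a)(b-x)\le\delta(x)$, the last integral is at most the normalizing constant of $\nu_\ell$. That constant is at most $C^\ell$, because $(x-a)(b-x)\ge3(b-a)^2/16$ on the middle half of $[a,b]$. ∎

The last lemma bounds what the regional totals can reveal about moments of high order.

**Lemma 4.** *Let $\ell\ge1$, $1\le k\le m-1$ and $J=k\ell$. Suppose that under $P_i$, for $i=0,1$, the pair $(O_g,\pi_g)$ has a density $p_i$ that is $\ell$ times continuously differentiable in $x\in\mathbb R$. Suppose that*
$$
B^{-1}\nu_\ell(x)\le p_i(o,x)\le B\nu_\ell(x),\qquad \mathcal I_\ell(p_i)\le\mathcal I .
$$
*If $M_{J-1}(P_0)=M_{J-1}(P_1)$ and $\mathbb E_0\pi_g^J=\mathbb E_1\pi_g^J$, then*
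$$
\mathcal V^2\le\frac{G\,(k+1)\,B^4\,\mathcal I^k}{(J!)^2\binom{m-1}k}.
$$

*Proof.* Let $\Delta=p_1-p_0$ and $p_t=p_0+t\Delta$ for $t\in[0,1]$. Define
$$
\Psi(o,x)=\int_{-\infty}^x\frac{(x-y)^{J-1}}{(J-1)!}\Delta(o,y)\,dy
=-\int_x^\infty\frac{(x-y)^{J-1}}{(J-1)!}\Delta(o,y)\,dy.
$$
The two expressions agree because $M_{J-1}(P_0)=M_{J-1}(P_1)$. Thus $\Psi$ is supported on $[a,b]$, and $\partial_x^J\Psi=\Delta$.

Use the first expression for $x\le1/2$ and the second for $x\ge1/2$. Since $|\Delta|\le B\nu_\ell$ and $\nu_\ell$ is unimodal about $1/2$, we get $|\Psi|\le B\nu_\ell/J!$. Integration by parts and the equality of the $J$th marginal moments give $\sum_o\int\Psi\,dx=0$.

Let the groups be i.i.d. with density $p_t$, and set
$$
\kappa_g=\frac{\Psi}{p_t}(O_g,\pi_g),\qquad s_g=\frac{\partial_x^\ell p_t}{p_t}(O_g,\pi_g).
$$
Both variables have mean zero. We have $|\kappa_g|\le B^2/J!$, and convexity gives $\mathbb E_ts_g^2\le\mathcal I$.

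Let $\Phi$ be smooth in the totals, with $|\Phi|\le1$. Then
$$
\frac{d}{dt}\mathbb E_t\Phi=\sum_g\mathbb E_t\Big[\Phi\,\frac{\Delta}{p_t}(O_g,\pi_g)\Big].
$$
Fix a group $g$ in region $r$, and a set $\mathcal A$ of $k$ other groups in that region. Integrate by parts $J$ times in $\pi_g$, and then $\ell$ times in each $\pi_j$ with $j\in\mathcal A$. All these variables enter $\Phi$ only through $S_r$, and $k\ell=J$. Therefore
$$
\mathbb E_t\Big[\Phi\,\frac{\Delta}{p_t}(O_g,\pi_g)\Big]
=(-1)^J\,\mathbb E_t\big[\kappa_g\,\partial_{S_r}^J\Phi\big]
=\mathbb E_t\Big[\Phi\,\kappa_g\prod_{j\in\mathcal A}s_j\Big].
$$
Average over $\mathcal A$ and sum over $g$. This gives $\frac d{dt}\mathbb E_t\Phi=\mathbb E_t[\Phi\,\Xi]$, where
$$
\Xi=\binom{m-1}k^{-1}\sum_{\mathcal C}\ \sum_{g\in\mathcal C}\kappa_g\prod_{j\in\mathcal C\setminus\{g\}}s_j
$$
and $\mathcal C$ ranges over the sets of $k+1$ groups that lie in a common region.

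The terms for distinct sets $\mathcal C$ are uncorrelated, because a group belonging to only one of the two sets contributes an independent factor with mean zero. Each term has second moment at most $(k+1)^2B^4\mathcal I^k/(J!)^2$. The number of sets is
$$
R\binom m{k+1}=\frac{G}{k+1}\binom{m-1}k.
$$
Hence $\mathbb E_t\Xi^2$ is at most the bound in the statement. Finally, $|\mathbb E_1\Phi-\mathbb E_0\Phi|\le\int_0^1(\mathbb E_t\Xi^2)^{1/2}\,dt$. ∎
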